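# From Invertibility to Interaction: Two Scalar Sensors Identify Shared and Specific Latent Processes of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for multi-modal time series separates modality-shared from modality-specific latent variables by assuming that each modality is an invertible function of its latent state. Most physical sensors report far fewer numbers than that state contains. We show that invertibility can be removed. For a generic real-analytic model in which a shared process drives two specific processes, the law of **four consecutive readings of two scalar sensors** determines all three latent spaces, their transition laws and both mixing functions, up to a separate change of coordinates on each space. The latent dimensions are arbitrary and unknown, and the transitions are nonparametric. With independent noises, identification is component-wise. On compact spaces, the shared process remains identifiable in cases where the specific processes are not. The multi-modal structure is essential: sensors covered by our theorem can fail to identify an unstructured hidden chain from a record of any length.

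## 1 Introduction

Time series recorded by different sensors often reflect one common process together with processes peculiar to each sensor. Multi-modal representation learning tries to separate the two kinds.

One approach makes the two representations orthogonal [2]. Cai et al. [1] point out that the shared process usually influences the specific ones, and they study identifiability under this dependence. Like other multi-modal results [3–7], theirs needs observations from which the latent variables can be computed. They leave open whether temporal context can replace that requirement. Existing temporal results weaken it only in part. CaRiNG [8] assumes that the state is a function of a window of observations. Operator methods [9–11] assume that distinct states emit distinct distributions, which for a noiseless sensor means injectivity. Appendix A discusses related work further.

Consider a wearable device that reports one cardiac and one respiratory number per step. Both depend on a multi-dimensional metabolic state, and each also depends on the state of its own organ. More noise variables enter at each step than numbers are recorded, so no window reveals the state. Moreover, a hidden chain seen through a lossy map is usually determined only up to a *linear* transformation of functions of the state [12, 13]. Such a transformation need not come from any relabelling of states.

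We show that the dependent multi-modal structure removes this linear ambiguity. The second modality forces the transformation to respect products of functions of the shared state. The shared state changes how each sensor responds to its specific state, which forces the transformation to respect all remaining products. A transformation that respects products is a change of coordinates. This yields subspace identifiability (Theorems 1 and 2) and component-wise identifiability (Corollary 1.1). The assumptions hold for almost every model (Theorem 3), and Proposition 1 shows what fails when they are weakened.

## 2 Problem Setup

### 2.1 Data Generation Process with Scalar Sensors

A *latent space* is a connected real-analytic manifold of positive dimension, without boundary, embedded as a closed subset of a Euclidean space. Examples are $\mathbb R^n$, tori and spheres. Densities and Jacobians refer to Riemannian volume.

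The state $z_t=(c_t,s^1_t,s^2_t)$ lies in a product $\mathcal C\times\mathcal S_1\times\mathcal S_2$ of latent spaces. With independent noise in each draw,

$$c_t\sim p(\cdot\mid c_{t-1}),\qquad s^m_t\sim k_m(\cdot\mid s^m_{t-1},c_t),\qquad x^m_t=g_m(c_t,s^m_t)\in\mathbb R. \tag{1}$$

The densities $p,k_1,k_2$ are positive and jointly analytic, and the sensors $g_1,g_2$ are analytic. The density $\mu$ of $z_1$ and its marginals are positive and continuous.

The parent sets in (1) are those of the prior networks in [1]. It matters that $c_{t-1}$ is not a parent of $s_t^m$. Otherwise any $c$-dependent change of coordinates on $\mathcal S_m$ would give another valid model.

### 2.2 Problem Definition

We compare the true model with an estimated model of the form (1), marked by hats. The estimated latent spaces may differ from the true ones in dimension and topology. We ask what follows when both models give the same law to $x_{1:4}=(x^1_t,x^2_t)_{t\le4}$.

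## 3 Theoretical Analysis

### 3.1 Subspace and Component-wise Identifiability without an Inverse

Two models are *equivalent* if there are analytic diffeomorphisms $h_c:\hat{\mathcal C}\to\mathcal C$ and $h_m:\hat{\mathcal S}_m\to\mathcal S_m$ such that

$$\begin{aligned}\hat g_m(\hat c,\hat s)&=g_m(h_c\hat c,h_m\hat s),\\ \hat p(\hat c'\mid\hat c)&=p(h_c\hat c'\mid h_c\hat c)\,|\det dh_c(\hat c')|,\\ \hat k_m(\hat s'\mid\hat s,\hat c')&=k_m(h_m\hat s'\mid h_m\hat s,h_c\hat c')\,|\det dh_m(\hat s')|.\end{aligned}\tag{2}$$

*Subspace identifiability* means that equality of the observed laws implies equivalence. It is *component-wise* if each map is also a permutation followed by one-dimensional bijections.

A family of smooth functions *separates* a manifold if it distinguishes points and its differentials span every cotangent space. It is *full* at a point if, for every $r$, its Taylor polynomials of order $r$ there span all polynomials of degree at most $r$.

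### 3.2 Subspace Identifiability of All Latent Variables

Let $(c^*,s^*)$ maximize $g_1$ and let $(c^\dagger,b^\dagger)$ maximize $g_2$. For $f\in\mathcal T=C_c^\infty(\mathbb R)$, define

$$\begin{aligned}K_f(c,s)&=p(c\mid c^\dagger)\int f(g_1(c^\dagger,a))\,\mu(c^\dagger,a,b^\dagger)\,k_1(s\mid a,c)\,da,\\ \Phi_f(c,s)&=\iint p(c'\mid c)\,k_1(s'\mid s,c')\,f(g_1(c',s'))\,ds'dc',\\ \Psi_f(s)&=\int k_1(s'\mid s,c^\dagger)\,f(g_1(c^\dagger,s'))\,ds',\\ Q_f(c)&=\int k_2(b\mid b^\dagger,c)\,f(g_2(c,b))\,db.\end{aligned}\tag{3}$$

Here $K_f$ describes how the previous reading bears on the present state. The functions $\Phi_f$ and $\Psi_f$ predict the next reading, and $Q_f$ is the response of the other modality to the shared state.

**Theorem 1 (Subspace Identification from Two Scalar Sensors).** *Let the true model follow (1) and satisfy:*

- *A1 (Single Peak): Each $g_m$ has compact superlevel sets and a unique maximizer, at which its Hessian is nonsingular.*
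- *A2 (Variability of All Orders): The families $\{K_f\}$ and $\{\Phi_f\}$ are full at $(c^*,s^*)$, the family $\{\Psi_f\}$ is full at $s^*$, and the differentials $dQ_f(c^*)$ span the cotangent space. The same holds with the modalities exchanged.*
- *A3 (Asymmetric Shared Dynamics): The functions $c\mapsto p(c'\mid c)$ separate $\mathcal C$. If a diffeomorphism $\varphi$ between open subsets of $\mathcal C$ satisfies $p(\varphi c'\mid\varphi c)=p(c'\mid c)w(c')$ for some function $w$, then $\varphi$ is the identity.*
- *A4 (Interaction): The family $\{g_m(c,\cdot)\}_c$ separates $\mathcal S_m$, and $\{g_m(\cdot,s)\}_s$ separates $\mathcal C$.*

*Then every model of the form (1) that satisfies A1 and has the same law of $x_{1:4}$ is equivalent to the true model.*

**Proof Sketch:** The proof is in Appendices B.1–B.3. We weight a reading by $e^{\lambda x}$ and expand as $\lambda\to\infty$. The coefficients pair the past with the future through finitely many Taylor coefficients at the peak. By A2 these pairings have the largest possible rank, so a linear isomorphism $U$ of power series relates the two models. The graph in (1) and A4 make $U$ multiplicative. It is then a local change of coordinates, which we continue analytically.

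**Discussion of the Assumptions:** The estimated model needs only A1, which can be checked on its decoder.

A2 is a version of sufficient variability [1, 14] that involves derivatives of every order at a single point. It requires $k_m$ to depend on the shared state, so the proof makes use of the dependence that orthogonal models exclude.

A4 takes the place of invertibility. It asks that any two specific states be distinguishable under *some* shared state, and vice versa. It puts no bound on dimension. For example, on Euclidean spaces of any dimensions,

$$g(c,s)=-|c|^2-|s|^2-\sum_j\big(s^{(j)}-(c^{(1)})^{2j+1}\big)^2-\sum_i\big(c^{(i)}-(s^{(1)})^{2i+1}\big)^2\tag{4}$$

satisfies A1. It satisfies A4 because the coefficient of $(c^{(1)})^{2j+1}$ is $2s^{(j)}$ and that of $(s^{(1)})^{2i+1}$ is $2c^{(i)}$.

With more than two modalities, the theorem applies to pairs, and A3 makes the resulting maps $h_c$ coincide.

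### 3.3 Identifiability of the Shared Process without Interaction

Additive sensors $g_m(c,s)=a_m(c)+b_m(s)$ satisfying A1 violate A4. They can still determine the shared process.

**Theorem 2 (Identification of the Shared Process).** *Suppose that all latent spaces are compact, the true model satisfies A1–A3, and the estimated model satisfies A1. If the laws of $x_{1:4}$ agree, then an analytic diffeomorphism $h_c$ satisfies the second line of (2).*

**Proof Sketch:** Without A4, the map $U$ is still multiplicative on functions of $c$. This determines $p(c'\mid c)$ up to a factor depending on $c'$. Exchanging the modalities fixes that factor. See Appendix B.4.

### 3.4 Component-wise Identifiability

**Corollary 1.1.** *In Theorem 1, let all latent spaces be Euclidean, and let every transition density in both models factor over components as $\prod_i\kappa_i(e^{(i)}\mid v)$, where $v$ denotes the parents. Assume also:*

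- *A5 (Linear Independence): For each true transition density there is a point $e$ at which the constant $1$ and all the derivatives $\partial_{e^{(i)}}\log\kappa_i$ and $\partial^2_{e^{(i)}}\log\kappa_i$ are linearly independent functions of $v$.*

*Then the shared and specific variables are component-wise identifiable.*

**Proof Sketch:** Once Theorem 1 supplies the diffeomorphisms, the cross-derivative argument of [14, 15] applies. See Appendix B.5.

### 3.5 Almost Every Model Satisfies the Assumptions

Let $\phi_j$ enumerate the functions $\cos\langle\omega,\cdot\rangle$ and $\sin\langle\omega,\cdot\rangle$ with rational frequency vectors on the ambient Euclidean space. A *random analytic function* is a series $\sum_ja_j\phi_j$ whose coefficients are independent, have Lebesgue densities, and satisfy $\|a\|=\sum_j|a_j|e^{|\omega_j|}<\infty$ almost surely. Its law can be concentrated arbitrarily near any given series of finite norm.

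Write each latent space as a product of one or more latent spaces, each with a fixed positive analytic probability density $\nu_i$. Take each transition density to be a product of factors

$$\kappa_i(e\mid v)=\frac{\exp(u_i(e,v))\,\nu_i(e)}{\int\exp(u_i(e',v))\,\nu_i(e')\,de'}.\tag{5}$$

A single factor imposes no independence. One-dimensional factors give the independent-noise model of [1].

**Theorem 3 (Genericity).**

*(a) Let $g^0$ be analytic with compact superlevel sets, and let $u$ be a random analytic function. Almost surely, $g=g^0+u$ satisfies A1 and A4, and $g(c,\cdot)$ is nonconstant for every $c$.*

*(b) Fix sensors that satisfy A1, with every $g_m(c,\cdot)$ nonconstant. Let the $u_i$ be independent random analytic functions, and let $\mu$ be either fixed or the stationary density. Almost surely A2 and A3 hold, and so does A5 when all factors are $\mathbb R$.*

**Proof Sketch:** At each order, A2 asks that a determinant be nonzero. The determinant is analytic in the coefficients, so one example for each order suffices. The other conditions follow from dimension counts. See Appendix C.

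### 3.6 Consequences for Representation Learning

In (1), the state has at least three dimensions and a positive density given all other states. It is therefore not a function of any window of readings, and the natural target of an encoder is the posterior.

A chain with positive transition density has at most one stationary law. For stationary models, (2) thus identifies the joint law of states and readings, and with it every posterior. A model that fits the four-step law has the true posteriors over shared and specific variables, up to the maps in (2).

## 4 Ablation of the Assumptions

**Proposition 1.** *In each case below there are two stationary systems with the same sensors and the same law for the entire observed sequence.*

*(a) **Without the multi-modal graph.** The first satisfies A1–A4. The second is an unstructured Markov chain on the same space, with a positive analytic transition density. No sensor-preserving diffeomorphism conjugates them.*

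*(b) **Without interaction.** Both follow (1) on tori with additive sensors, the first satisfies A1–A3, and they are inequivalent.*

*(c) **With variability of finite order.** For any given $r\ge1$, both follow (1), the first satisfies A1, A3, A4 and A2 up to order $r$, and they are inequivalent.*

The proof is in Appendix D. By (a), Theorem 1 cannot be obtained by first reconstructing an unstructured hidden state and then disentangling it. By (b), the conclusion of Theorem 2 cannot be extended to the specific processes.

## 5 Conclusion

Invertible mixing is not needed to separate dependent shared and specific dynamics. For almost every analytic model of the form (1), in the sense of Theorem 3, the joint law of eight scalars determines the whole mechanism, whatever the latent dimensions.

## References

[1] R. Cai, Z. Jiang, Z. Li, et al. From orthogonality to dependency: Learning disentangled representation for multi-modal time-series sensing signals. arXiv:2405.16083.

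[2] S. Liu et al. FOCAL: Contrastive learning for multimodal time-series sensing signals in factorized orthogonal latent space. NeurIPS, 2023.

[3] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.

[4] D. Yao et al. Multi-view causal representation learning with partial observability. arXiv:2311.04056.

[5] Y. Sun et al. Causal representation learning from multimodal biomedical observations. arXiv:2411.06518.

[6] M. Benhamza, M. Clausel, M. Tami. Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135.

[7] S. Gao, B. Sick. Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461.

[8] G. Chen et al. CaRiNG: Learning temporal causal representation under non-invertible generation process. ICML, 2024.

[9] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. Econometrica, 2008.

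[10] Z. Li et al. Towards identifiability of hierarchical temporal causal representation learning. arXiv:2510.18310.

[11] Y. Li et al. Towards identifiable representations under misspecified structure. arXiv:2609.33273.

[12] E. Gilbert. On the identifiability problem for functions of finite Markov chains. Ann. Math. Statist., 1959.

[13] H. Ito, S. Amari, K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. IEEE Trans. Inf. Theory, 1992.

[14] W. Yao, G. Chen, K. Zhang. Temporally disentangled representation learning. NeurIPS, 2022.

[15] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

[16] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. Ann. Statist., 2009.

[17] S. Shaw, T. Manderson, C. Kessens, N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.

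[18] F. Takens. Detecting strange attractors in turbulence. Lecture Notes in Math. 898, 1981.

[19] T. Sauer. Reconstruction of shared nonlinear dynamics in a network. Phys. Rev. Lett., 2004.

[20] C. Garcia et al. From the stochastic embedding sufficiency theorem to a superspace diffusion framework. arXiv:2603.20423.

[21] J. Heckman. Varieties of selection bias. Amer. Econ. Rev., 1990.

[22] V. Guillemin, A. Uribe. Some inverse spectral results for semi-classical Schrödinger operators. Math. Res. Lett., 2007.

## Appendix A Related Works

### A.1 Multi-modal Representation Learning

Shared content is identifiable under invertible mixing [3, 4], and sparsity between modalities can give component-wise results [5]. Recent work allows injective maps that are not bijective [6], or partial views accompanied by one full view [7]. In all of these, the observations determine the state at least part of the time. We know of no earlier theorem that identifies nonparametric continuous shared and specific processes from one scalar per modality.

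### A.2 Identifiability of Hidden Dynamics

Delay embedding [18] and common-driver reconstruction [19] treat deterministic systems. The stochastic embedding result of [20] concerns separating the states of a diffusion by the laws of their delay vectors. Our question is whether two different models can generate the same law.

The proof borrows several ideas:

- Comparing hidden chains by a linear similarity, and using similarities to build counterexamples, go back to [12, 13].
- A conditionally independent view acts as a multiplication operator in [9, 16].
- Shaw et al. [17] reduce the similarity ambiguity of a finite POMDP by combining observations under different actions. In Step 4 below, the unobserved shared state plays the role of the action.
- Isolating a latent value through extreme observations resembles identification at infinity [21].
- Recovering an analytic object from an expansion at a nondegenerate extremum is familiar in inverse spectral theory [22].

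## Appendix B Proofs of Identifiability

### B.1 Three Lemmas

Write $y=(c,s)$, $y^*=(c^*,s^*)$, $g=g_1$, $\gamma=\max g$ and $n=\dim(\mathcal C\times\mathcal S_1)$. The process $y_t=(c_t,s^1_t)$ is Markov with density $P(y'\mid y)=p(c'\mid c)k_1(s'\mid s,c')$. By A1, the integrals in (3) run over compact sets. Hence $K_f,\Phi_f,\Psi_f$ are analytic and $Q_f$ is smooth.

Let $A$ be the ring of formal power series at $y^*$, with maximal ideal $\mathfrak m$ and the $\mathfrak m$-adic topology. Let $A_c$ and $A_s$ be the subrings of series in $c$ alone and in $s$ alone. We regard a smooth function as an element of $A$ through its Taylor series. A full family then has dense span.

By the Morse lemma, there are local coordinates $u$ in which $g=\gamma-|u|^2/2$ and $dy=J(u)\,du$ with $J>0$. If $F$ is integrable and smooth near $y^*$, Laplace's method gives, as $\lambda\to\infty$,

$$\lambda^{n/2}\int e^{\lambda(g-\gamma)}F\,dy\sim\sum_{j\ge0}\lambda^{-j}L_j(F),\qquad L_j(F)=\int_{\mathbb R^n}[JF]_{2j}(u)\,e^{-|u|^2/2}du.\tag{6}$$

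Here $[\cdot]_{2j}$ is the homogeneous Taylor term of degree $2j$. If $F$ is integrable and only continuous at $y^*$, the left side tends to $L_0(1)F(y^*)$.

Taking for $F$ the density of $y_1$ shows that the law of $x_1^1$ determines $\gamma$ and $n$. These numbers are therefore the same in both models, as are the corresponding numbers $\gamma_2,n_2$ for modality 2.

Fix a nonnegative $\chi\in\mathcal T$ that equals $1$ near $\gamma$, $g_2(c^*,b^\dagger)$ and $\hat g_2(\hat c^*,\hat b^\dagger)$. For bounded $G$, put $\Phi_G(y)=\mathbb E[G(x^1_3,x^1_4)\mid y_2=y]$. This extends the notation $\Phi_f$.

**Lemma 1 (Observable integrals).** *After multiplying the family $K_f$ by a positive constant in each model, the integrals*

$$\int e^{\lambda g}K_f\;q_1(g)\,Q_{q_2}\,\Phi_G\,dy\tag{7}$$

*and*

$$\int e^{\lambda g}K_f\;\chi(g)\,D\,\Psi_q\,dy\tag{8}$$

*agree in the two models for all $\lambda\ge0$, $f\in\mathcal T$ and $q,q_1,q_2\in\mathcal T\cup\{1\}$. In each model, $D$ is a smooth function of $c$ alone that is positive at the peak.*

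*Proof.* Put $W_\tau(x)=\tau^{n_2/2}e^{\tau(x-\gamma_2)}$, and let $\beta$ be the constant $L_0(1)$ for modality 2. Let $H$ be a bounded function of $x_{2:4}$. By Scheffé's lemma, $\mathbb E[H\mid z_1]$ is continuous in $z_1$. Integrating out $s^1_1$ over a compact set and taking the Laplace limit for $g_2$ gives

$$\lim_{\tau\to\infty}\mathbb E[W_\tau(x_1^2)f(x^1_1)H]=\beta\int K_f(c,s)\,k_2(b\mid b^\dagger,c)\,\mathbb E[H\mid z_2=(c,s,b)]\,dc\,ds\,db.$$

The left side depends only on the law of $x_{1:4}$. Absorb $\beta$ into $K_f$. The choice $H=e^{\lambda x_2^1}q_1(x_2^1)q_2(x^2_2)G(x^1_3,x^1_4)$ gives (7).

Next take $H=e^{\lambda x^1_2}\chi(x_2^1)\chi(x^2_2)\,q(x^1_3)\,W_{\tau'}(x_3^2)$ and let $\tau'\to\infty$. The cutoffs confine $z_2$ to a compact set, so the Laplace limit applies in $(c_3,s^2_3)$. It gives (8) with

$$D(c)=\beta\,p(c^\dagger\mid c)\int k_2(b\mid b^\dagger,c)\,\chi(g_2(c,b))\,k_2(b^\dagger\mid b,c^\dagger)\,db.\qquad\square$$

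**Lemma 2 (Rank saturation).** *There are linear homeomorphisms $T,U:A\to\hat A$ with $TK_f=\hat K_f$, $U\Phi_f=\hat\Phi_f$, $U\mathfrak m=\hat{\mathfrak m}$ and*

$$\hat L_j(Ta\cdot Ub)=L_j(ab)\quad\text{for all }a,b,j.\tag{9}$$

*They obey two matching rules:*

- *If $L_j(K_f\,a)=\hat L_j(\hat K_f\,\hat a)$ for all $j,f$, then $Ua=\hat a$.*
- *If $L_j(a\,\Phi_f)=\hat L_j(\hat a\,\hat\Phi_f)$ for all $j,f$, then $Ta=\hat a$.*

*Proof.* Let $N_r=\{a\in A: L_j(ab)=0\text{ for all }b\in A,\ j\le r\}$. Then

$$\mathfrak m^{2r+1}\subseteq N_r\subseteq\mathfrak m^{r+1}.\tag{10}$$

The first inclusion follows from (6). For the second, suppose that $a$ has a nonzero lowest homogeneous term $a_d$ with $d\le r$. Then

$$L_d(a^2)=J(0)\int a_d^2\,e^{-|u|^2/2}du>0.$$

Since $J$ is a unit, it can be absorbed into $b$ in the definition of $N_r$. So the finite number $d_r=\dim A/N_r$ depends only on $n$ and $r$, and is the same in both models.

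By (7), $L_j(K_f\Phi_q)=\hat L_j(\hat K_f\hat\Phi_q)$ for all $f,q\in\mathcal T$. Since the $\Phi_q$ are dense, $\hat K_f\in\hat N_r$ implies $K_f\in N_r$. Thus

$$\ker(f\mapsto\hat K_f\bmod\hat N_r)\subseteq\ker(f\mapsto K_f\bmod N_r).$$

The right kernel has codimension $d_r$ by A2, and the left has codimension at most $d_r$. Hence the kernels coincide and both maps are onto. This defines compatible isomorphisms $A/N_r\to\hat A/\hat N_r$. By (10), their inverse limit is a homeomorphism $T$.

Exchanging $K$ and $\Phi$ gives $U$, which maps $N_0=\mathfrak m$ onto $\hat{\mathfrak m}$. Identity (9) follows by density. The matching rules follow from (9), density and $\bigcap_r\hat N_r=0$. $\square$

**Lemma 3 (Continuation).** *Let $e=(e_i)$ and $\hat e=(\hat e_i)$ be families of analytic functions on connected analytic manifolds $X$ and $\hat X$. Suppose that $e$ separates $X$ and that some $e_i$ is proper. If $\hat e=e\circ h$ on a nonempty open set, then $h$ extends to an analytic map $\hat X\to X$ satisfying the same identity.*

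*Proof.* Let $B=\{\hat x:\hat e(\hat x)\in e(X)\}$, and define $h=e^{-1}\circ\hat e$ on $B$. Suppose $\hat x_k\in B$ converges to $\hat x$. Properness keeps $h\hat x_k$ in a compact set, and every limit point $x$ satisfies $e(x)=\hat e(\hat x)$. So $B$ is closed and $h$ is continuous.

Let $\Omega$ be the interior of $B$, and take $\hat x\in\overline\Omega$. Choose finitely many of the $e_i$ that form a chart $e'$ at $h\hat x$. On a small connected neighbourhood $O$ of $\hat x$, the analytic map $\tilde h=(e')^{-1}\circ\hat e'$ agrees with $h$ on the nonempty open set $O\cap\Omega$. The identity theorem gives $e\circ\tilde h=\hat e$ on $O$. Thus $\Omega$ is closed, so $\Omega=\hat X$, and $h$ is analytic. $\square$

### B.2 Consequences of the Multi-modal Graph

The next three steps use only A1 and A2.

**Step 1: $U$ is multiplicative in the shared variable.** Taking $q_1=q_2=G=1$ in (7) gives $U1=1$. Let

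$$\mathcal M=\{a\in A: U(ab)=Ua\cdot Ub\text{ for all }b\in A\}.$$

This is a closed unital subalgebra. By (9), $T(ab)=Ua\cdot Tb$ for $a\in\mathcal M$.

Matching in (7) gives $U(Q_q\Phi_f)=\hat Q_q\hat\Phi_f$. Choosing $q_1(x)=x$ near $\gamma$ similarly gives $U(g\Phi_f)=\hat g\hat\Phi_f$. Since the $\Phi_f$ are dense and $U1=1$,

$$g,Q_q\in\mathcal M,\qquad Ug=\hat g,\qquad UQ_q=\hat Q_q.$$

The $Q_q$ include local coordinates at $c^*$. Hence $A_c\subseteq\mathcal M$ and $UA_c\subseteq\hat A_c$.

**Step 2: $U$ preserves both blocks.** Matching in (8) gives $U(D\Psi_q)=\hat D\hat\Psi_q$, and $q=1$ gives $UD=\hat D$. Since $D\in A_c\subseteq\mathcal M$ and $\hat D$ is a unit, $U\Psi_q=\hat\Psi_q$. By A2, $UA_s\subseteq\hat A_s$.

Use coordinates on $\mathcal C$ centred at $c^*$. For $a_\alpha\in A_s$,

$$U\Big(\sum_\alpha c^\alpha a_\alpha\Big)=\sum_\alpha(Uc)^\alpha\,Ua_\alpha.\tag{11}$$

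Since $U$ is onto, any element of $\hat A_c$ has this form. Setting $\hat s=\hat s^*$ leaves that element unchanged and turns each $Ua_\alpha$ into a constant, so the element lies in $UA_c$. Therefore $U:A_c\to\hat A_c$ is an algebra isomorphism, and the components of $Uc$ are formal coordinates at $\hat c^*$.

**Step 3: the transition densities correspond.** Regard $P(y'\mid y)$ as a power series at $(y^*,y^*)$. With $U$ acting on $y$ and $T$ on $y'$, we claim

$$(U\otimes T)P=\hat P.\tag{12}$$

Take $G(x,x')=\chi(x)e^{\tau x}f(x')$, so that

$$\Phi_G(y)=\int P(y'\mid y)\,\chi(g(y'))\,e^{\tau g(y')}\,\Phi_f(y')\,dy'.$$

This function is analytic, and matching in (7) gives $U\Phi_G=\hat\Phi_G$ for every $\tau$.

Write $(U\otimes\mathrm{id})P=\sum_\alpha\hat y^\alpha P_\alpha(y')$ and $\hat P=\sum_\alpha\hat y^\alpha\hat P_\alpha(\hat y')$. By continuity of $U$, each Taylor coefficient of $U\Phi_G$ is a finite linear combination of those of $\Phi_G$. We can therefore expand each coefficient in $\tau$ by (6). This gives $L_j(P_\alpha\Phi_f)=\hat L_j(\hat P_\alpha\hat\Phi_f)$ for all $j$ and $f$. The second matching rule yields $TP_\alpha=\hat P_\alpha$, which is (12).

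### B.3 Proof of Theorem 1

**Step 4: $U$ is multiplicative in the specific variable.** Expand $g=\sum_\alpha c^\alpha g_\alpha$ with $g_\alpha\in A_s$. For $a\in A_s$, apply (11) to both sides of $U(ga)=Ug\cdot Ua$:

$$\sum_\alpha(Uc)^\alpha\,U(g_\alpha a)=\sum_\alpha(Uc)^\alpha\,Ug_\alpha\cdot Ua.$$

All coefficients lie in $\hat A_s$, and $Uc$ is a system of formal coordinates. Hence $U(g_\alpha a)=Ug_\alpha\cdot Ua$. By (11) this extends to all $a\in A$, so $g_\alpha\in\mathcal M$.

Suppose a tangent vector $v$ at $s^*$ is annihilated by every $dg_\alpha$. The analytic function $c\mapsto d_sg(c,s^*)v$ then has zero Taylor series and vanishes identically. A4 forces $v=0$. The $g_\alpha$ therefore include local coordinates at $s^*$. Thus $A_s\subseteq\mathcal M$, so $\mathcal M=A$ and $U$ is an algebra isomorphism.

**Step 5: $U$ is a local change of coordinates.** Choose $\Phi_{f_1},\dots,\Phi_{f_n}$ forming an analytic chart at $y^*$. Their images $\hat\Phi_{f_i}$ are analytic, take the same values at the peak, and form a chart because $U$ is an algebra isomorphism. Let $h$ be the local analytic diffeomorphism with $\hat\Phi_{f_i}=\Phi_{f_i}\circ h$.

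Then $Ua=a\circ h$ for polynomials in these coordinates, and hence for all $a\in A$. By Step 2, $h(\hat c,\hat s)=(h_c\hat c,h_1\hat s)$. Also $\hat g=g\circ h$ near the peak, since both sides are analytic.

Changing variables in (6) and matching gives $Ta=(a\circ h)|\det dh|$. So (12) says that, near $(\hat y^*,\hat y^*)$,

$$\hat P(\hat y'\mid\hat y)=P(h\hat y'\mid h\hat y)\,|\det dh(\hat y')|.\tag{13}$$

**Step 6: the change of coordinates is global.** By A4 and analyticity, the functions $g(c,\cdot)$ separate $\mathcal S_1$ even when $c$ is restricted to a small open set. They are proper by A1. Apply Lemma 3 to $g(h_c\hat c,\cdot)$ and $\hat g(\hat c,\cdot)$, indexed by $\hat c$ near $\hat c^*$. This extends $h_1$ to $\hat{\mathcal S}_1$. The other half of A4 extends $h_c$ in the same way.

By the identity theorem, $\hat g=g\circ h$ and the square of (13) hold everywhere. Positivity of $\hat P$ shows that $h$ is a local diffeomorphism. It is proper because $\hat g$ has compact superlevel sets, so it is a covering map. The fibre $h^{-1}(y^*)$ consists of maximizers of $\hat g$ and is therefore a single point. Hence $h$ is a diffeomorphism.

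Integrating (13) over $\hat s'$ gives the identity for $p$ in (2). Dividing by that identity gives the one for $k_1$.

**Step 7: the modalities agree.** Exchanging the modalities gives diffeomorphisms $(h_c',h_2)$. The map $h'_c\circ h_c^{-1}$ is a symmetry of $p$, so $h'_c=h_c$ by A3. This proves (2). $\square$

### B.4 Proof of Theorem 2

On compact spaces we may use polynomial test functions $f$, for which $Q_f$ and $\hat Q_f$ are analytic. Polynomials are $C^1$-dense on bounded intervals, so these $Q_f$ still include a chart at $c^*$. As in Step 5, $U|_{A_c}$ is composition with a local analytic diffeomorphism $h$.

By Step 1, equation (12) reads

$$\hat p\,\hat k_1=p(h\hat c'\mid h\hat c)\cdot(U\otimes T)k_1.$$

By Step 2, $(U\otimes T)k_1$ does not involve $\hat c$, and neither does $\hat k_1$. So, locally,

$$\hat p(\hat c'\mid\hat c)=p(h\hat c'\mid h\hat c)\,w(\hat c'),\qquad w(\hat c')=\frac{\hat p(\hat c'\mid\hat c^*)}{p(h\hat c'\mid c^*)}.\tag{14}$$

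By A3 and analyticity, Lemma 3 applies to the families $p(h\hat c'\mid\cdot)$ and $\hat p(\hat c'\mid\cdot)/w(\hat c')$. It extends $h$ to $\hat{\mathcal C}$. Then (14) and $\hat Q_f=Q_f\circ h$ hold globally. The latter extends from polynomials to all continuous $f$.

Exchanging the modalities gives a second map $h'$ with the corresponding properties. Both maps are local diffeomorphisms on a dense open set. There $h'\circ h^{-1}$ is locally a symmetry as in A3, so $h'=h$ everywhere by analyticity.

Let $\Lambda_c$ be the law of $g(c,s)$ for $s\sim k_1(\cdot\mid s^*,c)$. The identity for $Q$ with the modalities exchanged now says $\hat\Lambda_{\hat c}=\Lambda_{h\hat c}$. The support of $\Lambda_c$ contains $\gamma$ exactly when $c=c^*$, and likewise in the estimated model. Hence $h^{-1}(c^*)=\{\hat c^*\}$.

It remains to identify $w$. Put $\rho=P(\cdot\mid y^*)$. Since $U$ preserves constant terms, (12) gives $T\rho=\hat\rho$. For smooth $b(c)$ supported near $c^*$, identity (9) gives $L_j(\rho b)=\hat L_j(\hat\rho\cdot b\circ h)$.

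Let $v=(w/|\det dh|)\circ h^{-1}$ near $c^*$. Integrate first over the specific variable, then use (14) and $\hat\Lambda_{\hat c}=\Lambda_{h\hat c}$. This gives

$$\int e^{\lambda\hat g}\hat\rho\;(b\circ h)\,d\hat y=\int e^{\lambda g}\rho\,b\,v\,dy.$$

Thus $L_j(\rho\,b\,(v-1))=0$ for all $j$. Take $b=v-1$ near $c^*$. If $v-1$ had finite order $d$, then $L_d(\rho(v-1)^2)$ would be positive. So $v=1$.

By analyticity, $|\det dh|^2=w^2>0$ everywhere. Hence $h$ is a covering with a one-point fibre, that is, a diffeomorphism, and (14) is the required identity. $\square$

### B.5 Proof of Corollary 1.1

Fix one transition density and the corresponding map $h$ in (2). Put $\ell_i=\log\kappa_i$. Take logarithms in (2) and differentiate in two distinct components $a\ne b$ of the new estimated state. The estimated density factors, so

$$0=\sum_i\big(\ell_i''\,\partial_ah^{(i)}\partial_bh^{(i)}+\ell_i'\,\partial_a\partial_bh^{(i)}\big)+\partial_a\partial_b\log|\det dh|$$

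for every value of the parents. A5 persists on an open set, and there it gives $\partial_ah^{(i)}\partial_bh^{(i)}=0$. By analyticity, each $h^{(i)}$ depends on only one coordinate. Since $h$ is a diffeomorphism, these coordinates are distinct and each $h^{(i)}$ is a bijection. $\square$

## Appendix C Proof of Genericity

A series with $\|a\|<\infty$ extends to a bounded holomorphic function on a complex tube. The densities (5) are therefore analytic, and their ratios to $\nu_i$ are bounded above and below.

Any smooth function with bounded derivatives can be approximated by finite sums of the $\phi_j$, in $C^r$ on compact sets and with a uniform global $C^r$ bound. To see this, cut it off, periodize it with a large period in $2\pi\mathbb N$, and truncate its Fourier series. We call this *bounded approximation*. In particular, finite sums interpolate arbitrary finite-order Taylor data at finitely many points.

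### C.1 Assumptions A1, A3, A4 and A5

We use the following dimension count. Let $F(y)=F_0(y)+\sum_ja_jF_j(y)\in\mathbb R^N$ be $C^1$ on a manifold of dimension less than $N$, and suppose that the $F_j(y)$, $j\ge1$, span $\mathbb R^N$ at every $y$. Then $F$ almost surely has no zero.

Indeed, cover the manifold by countably many open sets, on each of which $N$ fixed $F_j$ form a basis. Condition on all other coefficients. The values of the $N$ remaining coefficients that produce a zero form a $C^1$ image of a manifold of smaller dimension, which is a null set.

In each application below, interpolation gives the spanning condition, and $v$ is a unit tangent vector.

- **A1.** Two distinct critical points with equal values satisfy $2n+1$ equations in $2n$ variables. A degenerate critical point satisfies $dg=0$ and $(\operatorname{Hess}g)v=0$, which are $2n$ equations in $2n-1$ variables. Superlevel sets stay compact because $u$ is bounded.
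- **A4.** Let $d=\dim\mathcal S_m$, and fix $2d+1$ distinct points $c_j$. The equations $g(c_j,s)=g(c_j,s')$ have no solution with $s\ne s'$, and the equations $d_sg(c_j,s)v=0$ have no solution. The same argument applies with $c$ and $s$ exchanged.
- **Nonconstancy.** For distinct fixed points $s_j$, use the equations $g(c,s_j)=g(c,s_0)$, $1\le j\le\dim\mathcal C+1$.
- **A3, separation.** Apply the argument for A4 to the functions $u_1(e_j,c)-u_1(e_0,c)$. Up to constants, these are logarithms of ratios of values of $p(\cdot\mid c)$.
- **A3, asymmetry.** The function $R(a,b)=\log\frac{p(a\mid a)p(b\mid b)}{p(a\mid b)p(b\mid a)}$ is linear in the coefficients and invariant under symmetries. A nonidentity symmetry moves some open set off itself. It thus yields $2N$ distinct points $c_i,c_i'$ with $R(c_i,c_j)=R(c_i',c_j')$ for $i<j$, where the $c_i$ have distinct first components. The value $u_1(c_j^{(1)},c_i)$ enters only equation $(i,j)$, so the spanning condition holds. For large $N$, $\binom N2>2N\dim\mathcal C$.

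For A5, evaluate the listed functions at as many distinct parent values as there are functions. The determinant is a nonzero polynomial in finitely many derivatives of the $u_i$. By interpolation these derivatives have a joint density, so the determinant is almost surely nonzero.

### C.2 Assumption A2

Fix one of the four families in (3) and an order $r\ge1$. It suffices to find finitely many test functions for which the relevant determinant $\Delta(a)$ of Taylor coefficients is almost surely nonzero. A countable intersection then gives A2.

**Reduction to one example.** For fixed $\mu$, dominated convergence shows that $\Delta$ is continuous under bounded approximation of the $u_i$, and hence in $\|a\|$. It is also analytic in any finite set of coefficients.

Both facts remain true for the stationary $\mu$. Let $\mathcal P$ be the full transition operator and $\nu$ the product of the reference densities. The transition density is at least $\delta\nu$ for some $\delta>0$, so $\mathcal P$ contracts $L^1$ functions of integral zero by the factor $1-\delta$. Therefore

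$$\mu=\nu+(\nu\mathcal P-\nu)\sum_{t\ge0}\mathcal P^t.$$

The series converges uniformly under bounded approximation, and its sum is a resolvent that is analytic in finitely many coefficients. Pointwise values of $\mu$ are handled by $\mu=\mu\mathcal P$.

Suppose that $\Delta\ne0$ for some smooth $u_i$ with bounded derivatives. By approximation, $\Delta(a^0)\neq0$ for some finitely supported $a^0$. For every $a$ of finite norm, $\Delta(a^0_{\le N},a_{>N})\ne0$ once $N$ is large. Whenever this holds, $\Delta(\cdot,a_{>N})$ is a nonzero analytic function and has a null zero set. Fubini's theorem and a union over $N$ give $\Delta(a)\neq0$ almost surely.

It remains to construct an example for each family. Below, unspecified transition factors equal $\nu_i$, and mixture weights are smooth and constant outside a compact set. An *approximate point mass* is a product of factors $(1-\varepsilon)\,\text{bump}+\varepsilon\nu_i$, with $\varepsilon$ and the bump widths small. Mixtures of product densities that differ in only one factor are again products. All the examples therefore have the form (5) with admissible $u_i$.

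**Example for $K$.** Near the peak, a ratio $\kappa_i(e\mid c)/\nu_i(e)$ can be prescribed as $1+\varepsilon\psi_i(e,c)$ for any smooth $\psi_i$ and small $\varepsilon$. Simply cut off $\psi_i$ and restore the total mass with a bump elsewhere. Products of such germs span all polynomials. Hence there are product densities $\kappa^j(s\mid c)$ whose Taylor polynomials of order $r$ at $y^*$ form a basis.

Choose disjoint closed intervals $I_j$ inside the range of $g_1(c^\dagger,\cdot)$. Glue the corresponding functions $u_i$ with cutoffs of $g_1(c^\dagger,a)$, so that $k_1(s\mid a,c)=\kappa^j(s\mid c)$ whenever $g_1(c^\dagger,a)\in I_j$. For a nonzero $f_j\ge0$ supported in $I_j$, the function $K_{f_j}$ is a positive multiple of $p(c\mid c^\dagger)\kappa^j(s\mid c)$. This holds for any $\mu$, so $\Delta\ne0$.

**Example for $\Phi$ and $\Psi$.** The function $g_1(c^\dagger,\cdot)$ is nonconstant on some slice $\Sigma$ along which only one factor varies. Choose distinct points $c_1=c^\dagger,c_2,\dots,c_L$ near $c^\dagger$ that differ in only one factor. Choose $s_{lj}\in\Sigma$ so that all the values $g_1(c_l,s_{lj})$ are distinct. Let $p^l$ and $\kappa^{lj}$ be approximate point masses at these points.

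Take positive mixture weights $\alpha_l(c)$ and $\beta_j(s)$ whose Taylor polynomials of order $r$ span at $c^*$ and $s^*$, respectively. Take mixture weights $\chi_l$ with $\chi_l(c_l)=1$. Set

$$p(c'\mid c)=\sum_l\alpha_l(c)p^l(c'),\qquad k_1(s'\mid s,c')=\sum_{l,j}\beta_j(s)\chi_l(c')\kappa^{lj}(s').$$

Then $\Phi_f=\sum_{l,j}\alpha_l\beta_j\,m_{lj}(f)$ and $\Psi_f=\sum_j\beta_j\,m'_j(f)$ for certain linear functionals $m_{lj}$ and $m'_j$. As the point masses sharpen,

$$m_{lj}(f)\to f(g_1(c_l,s_{lj})),\qquad m'_j(f)\to f(g_1(c^\dagger,s_{1j})).$$

For interpolating test functions, the coefficient matrices tend to the identity. So the spans eventually contain every $\alpha_l\beta_j$ and every $\beta_j$, respectively.

**Example for $Q$.** Take $\dim\mathcal C+1$ approximate point masses $\kappa^j$ on one slice, at points with distinct values of $g_2(c^*,\cdot)$. Put $k_2(b\mid b',c)=\sum_j\alpha_j(c)\kappa^j(b)$, where the $d\alpha_j(c^*)$ span the cotangent space. With $m_j(f,c)=\int\kappa^j(b)f(g_2(c,b))\,db$,

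$$dQ_f=\sum_jm_j\,d\alpha_j+\sum_j\alpha_j\,d_cm_j.$$

For interpolating test functions, the first sums span the cotangent space at $c^*$. Multiply the differentials $d\alpha_j(c^*)$ by a large constant while keeping the values $\alpha_j(c^*)$ fixed. The first sum then dominates, so the $dQ_f(c^*)$ span. This completes the proof of Theorem 3. $\square$

## Appendix D Proof of Proposition 1

**Parts (a) and (b).** For (a), use Euclidean spaces, standard Gaussian $\nu_i$ and the sensors (4). Let $R$ be composition with $z\mapsto-z$. For (b), use tori, uniform $\nu_i$ and the sensors $\sum_i\cos c^{(i)}+\sum_j\cos s^{(j)}$. Let $R$ be composition with $s^1\mapsto-s^1$. In both cases, choose stationary dynamics by Theorem 3(b).

The operator $V=(1-\varepsilon)I+\varepsilon R$ has inverse $((1-\varepsilon)I-\varepsilon R)/(1-2\varepsilon)$. It is symmetric, fixes constants and commutes with multiplication by any function of the readings. For small $\varepsilon>0$, the operator $\hat{\mathcal P}=V\mathcal PV^{-1}$ has a positive analytic transition density and the positive stationary density $V^{-1}\mu$. The factors of $V$ cancel in every expectation of a product of functions of the readings, so the observed laws agree. In (b), only $k_1$ changes among the mechanisms, so the new model has the form (1).

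A conjugacy $h$ would fix the common peak $0$ and satisfy $\Phi_f\circ h=\hat\Phi_f=V\Phi_f$. By A2, $V$ would then be multiplicative on $A$. But a reflected coordinate $\xi$ has $V\xi=(1-2\varepsilon)\xi$ and $V\xi^2=\xi^2$, a contradiction.

**Part (c).** Take a stationary model on tori from Theorem 3, with $\dim\mathcal S_1\ge2$. Replace $k_1(s'\mid s,c')$ by a long partial Fourier sum in $s$. This preserves normalization, analyticity, positivity and the finitely many determinant conditions up to order $r$. Let $\psi_1=1,\dots,\psi_N$ be the real Fourier modes retained.

Consider the vector field $X=(\partial_2g_1)\partial_1-(\partial_1g_1)\partial_2$, with derivatives in the first two components of $s$. It annihilates $g_1$ and is not identically zero, by A4. Analytic functions on a connected manifold form an integral domain. So the $N$ linear equations $\sum_{i=0}^Nb_i\,X^i\psi_j=0$ have a nonzero analytic solution $(b_i(c,s))$.

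The nonzero differential operator $\mathcal D=\sum_ib_iX^i$ annihilates every product $\psi_jf(g_1)$. Choose a trigonometric polynomial $\zeta$ with $\delta=\mathcal D^*\zeta\not\equiv0$. Then

$$\int\delta(c',s')\,\psi_j(s')\,f(g_1(c',s'))\,ds'=0\quad\text{for all }j,c'\text{ and smooth }f.\tag{15}$$

For small $\varepsilon>0$, $\hat k_1=k_1+\varepsilon\delta$ is a positive analytic transition density.

By (15) and backward induction, $\mathbb E[\prod_{t=2}^{L}f_t(x_t)\mid z_1]$ is the same in both models and has the form $\sum_j\psi_j(s^1)B_j(c,s^2)$. Both chains converge to stationarity, so their stationary observed laws agree.

An equivalence would fix the peak and satisfy $\Phi_f\circ h=\hat\Phi_f=\Phi_f$. The $\Phi_f$ include a chart, so $h$ would be the identity on $\mathcal C\times\mathcal S_1$. This contradicts $\hat k_1\ne k_1$. $\square$

## Appendix E Limitations

The results concern exact distributions. The proof uses expansions of all orders and analytic continuation, so it gives no rate of estimation, and recovery may be severely ill-conditioned. Genericity is proved for infinite-dimensional families and does not automatically transfer to a fixed network architecture. We do not treat unknown measurement noise or models that are smooth but not analytic, and we do not claim that four time steps are the minimum.
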